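# How slowly can the self-scaling BFGS method converge?

Claude

*Autonomous unpublished manuscript*

Nocedal and Yuan (1993) proved that the self-scaling BFGS method of Oren and Luenberger is R-linearly convergent on uniformly convex functions whose Hessian is Lipschitz continuous at the solution. We determine what happens when the Hessian is less smooth. Linear convergence persists if its modulus of continuity at the solution is $o(|\log r|^{-1/2})$, but with Wolfe line searches it can fail if the modulus is $O(|\log r|^{-1/2})$. For a modulus $O(|\log r|^{-p})$ with $0<p<\frac12$, and a fixed dimension $n\ge2$, the worst-case number of Wolfe steps needed for accuracy $\varepsilon$ has exact order $(\log 1/\varepsilon)^{1+(n-1)(1-2p)}$. If only the gradient is Lipschitz continuous, the order is $(\log1/\varepsilon)^n$. For exact line searches and $n\ge3$, the last two statements hold with the exponent $1+(n-2)(1-2p)$ and $n-1$ respectively, up to a power of $\log\log 1/\varepsilon$. Our examples start from the identity matrix, and their Hessians are arbitrarily close to the identity.

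*Key words:* Self-scaling, BFGS method, rate of convergence, worst-case complexity.

## 1. Introduction

We consider the problem of minimizing a uniformly convex function $f$ of $n\ge2$ variables, with gradient $g$ and minimizer $x_*$. Given $x_1$ and a symmetric positive definite matrix $B_1$, the self-scaling BFGS method of Oren and Luenberger (1974) sets

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k, \tag{1.1}$$

$$B_{k+1}=\phi_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\frac{y_ky_k^T}{y_k^Ts_k},\qquad \phi_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}. \tag{1.2}$$

The steplength $\alpha_k>0$ either comes from an exact line search or satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k, \tag{1.3}$$

with $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|$.

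For the standard BFGS method, in which $\phi_k=1$, upper and lower bounds on the Hessian $G$ suffice for R-linear convergence (Powell, 1976; Byrd and Nocedal, 1989). Explicit rates are given by Jin, Jiang and Mokhtari (2024) and Rodomanov (2024). Nocedal and Yuan (1993, Theorem 3.1) proved R-linear convergence of (1.1)–(1.3), but they assumed in addition that $G$ is Lipschitz continuous at $x_*$. Such a hypothesis is normally needed only for superlinear convergence, so it is natural to ask whether it can be removed. The later theory of Al-Baali (1998) restricts the scaling factor and does not answer this question for (1.2).

We show that the hypothesis can be greatly weakened but not removed. Let $N(\varepsilon)$ be the number of iterates with $f_k-f_*>\varepsilon$, and let $T=\log(1/\varepsilon)$. R-linear convergence means that $N(\varepsilon)=O(T)$. Let $\mathcal F_0$ be the class of uniformly convex functions with Lipschitz continuous gradient. For $p>0$, let $\mathcal F_p$ consist of the twice continuously differentiable members of $\mathcal F_0$ for which

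$$\|G(x)-G(x_*)\|=O\big(\,|\log\|x-x_*\|\,|^{-p}\big)\qquad(x\to x_*). \tag{1.4}$$

We obtain the following orders for $N(\varepsilon)$ as $\varepsilon\to0$. The constants may depend on $n$, $f$, $x_1$, $B_1$ and the line search parameters.

| Smoothness | Wolfe steps, $n\ge2$ | Exact line searches, $n\ge3$ |
|---|---|---|
| $0\le p<\frac12$ | $T^{1+(n-1)(1-2p)}$, attained | $T^{1+(n-2)(1-2p)}$, attained within a factor $(\log T)^{2n-3}$ |
| $p=\frac12$ | $T(\log T)^{n-1}$, attained | at most $T(\log T)^{n-2}$ |
| $p=\frac12$, with $o$ in (1.4) | at most $T$ | at most $T$ |

In particular, $f_k-f_*=O(\exp(-ck^{1/n}))$ throughout $\mathcal F_0$, and for Wolfe steps the exponent $1/n$ cannot be raised even for twice continuously differentiable functions. With exact line searches and $n\ge3$, the best exponent is $1/(n-1)$.

Related questions have been studied for other updates. Liu et al. (2026) showed that the DFP method with Wolfe steps can fail to converge on a uniformly convex function with Hölder continuous Hessian. An (2026) proved superlinear convergence of an unscaled BFGS variant under a square Dini condition, which covers (1.4) for $p>\frac12$. As in Yuan (1984) and Liu et al. (2026), our examples are built by prescribing the iterates first and fitting a function to them afterwards.

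Sections 2 and 3 contain the upper bounds, and Sections 4 and 5 the examples.

## 2. Counting the iterations

In this section we show that the number of iterations grows only like a power of the logarithm of the condition number of the matrices $B_k$. Norms are Euclidean. The following assumptions define $\mathcal F_0$.

**Assumptions 2.1.** The function $f$ is continuously differentiable, and there are constants $0<m\le1\le M$ such that, for all $x,z\in\mathbb R^n$,
$$(g(x)-g(z))^T(x-z)\ge m\|x-z\|^2,\qquad \|g(x)-g(z)\|\le M\|x-z\|.$$

In this section $c$ and $C$ are positive constants that depend only on $n,m,M,\delta_1,\delta_2$. Let $\theta_k$ be the angle between $s_k$ and $-g_k$. Both kinds of line search give the standard estimate

$$f_k-f_{k+1}\ge c\cos^2\theta_k\|g_k\|^2. \tag{2.1}$$

Also, $\|g_k\|^2/(2M)\le f_k-f_*\le\|g_k\|^2/(2m)$.

Following Nocedal and Yuan (1993), we rescale the matrices to have constant determinant: $\bar B_k=B_k/(\det B_k)^{1/n}$. When discussing one iteration we omit $k$, write $+$ for $k+1$, and put $B=\bar B_k$, $H=B^{-1}$ and $q=s^TBs/s^Ts$. Then

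$$B_+=B-\frac{gg^T}{g^THg}+\frac{s^TBs}{(y^Ts)^2}\,yy^T, \tag{2.2}$$

$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{s^TBs}. \tag{2.3}$$

Note that $s^TB_+s=s^TBs$ and $\cos^2\theta\,\|g\|^2=q\,g^THg$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_i$, and let $\lambda_{n+1}=\infty$. Define weights, which sum to one, and their tails by

$$\pi_i=\frac{(e_i^Tg)^2}{\lambda_i\,g^THg}=\frac{\lambda_i(e_i^Ts)^2}{s^TBs},\qquad \Pi_j=\sum_{i>j}\pi_i .$$

For $\mu>0$ put

$$\xi(\mu)=\frac{g^T(B+\mu I)^{-1}g}{g^THg}=\sum_i\frac{\pi_i\lambda_i}{\lambda_i+\mu}.$$

Since $\xi(\mu)$ decreases and $\mu\xi(\mu)$ increases,

$$\xi(\mu')\ge\min\{1,\mu/\mu'\}\,\xi(\mu). \tag{2.4}$$

We measure the reduction of $f$ that is available along eigenvectors with eigenvalues below $\mu$ by means of the Moreau (1965) envelope:

$$D(\mu)=f(x)-\min_z\Big\{f(z)+\frac{(z-x)^TB(z-x)}{2\mu}\Big\}.$$

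Let $x+v$ be the minimizer and let $u=g(x+v)$, so that $v=-\mu Hu$. Put $A=I+B/\mu$ and $Q=g^TA^{-1}g=\mu\,\xi\,g^THg$. The function being minimized has gradient $g$ at $x$, and its curvature in the norm defined by $A$ lies between $m$ and $M$. Hence

$$\frac{Q}{2M}\le D\le\frac{Q}{2m},\qquad v^TAv\le\frac{Q}{m^2},\qquad |g^Tv|\le\frac Qm. \tag{2.5}$$

**Lemma 2.1.** *Let $g$ and $g_+$ be nonzero. If $\xi=\xi(\mu)\le\frac12$, then*

$$\log\frac{\det(B_++\mu I)}{\det(B+\mu I)}\le-\xi+\frac{Cq}{\mu},\qquad \log\frac{D_+(\mu)}{D(\mu)}\le C\xi-\frac{cq}{\mu\xi}. \tag{2.6}$$

*Moreover, for every $\mu>0$ and $1\le j\le n$,*

$$0\le\frac{\mu D'(\mu)}{D(\mu)}\le C\Big(\frac{\lambda_j}{\lambda_j+\mu}+\frac{\mu}{\lambda_{j+1}}+\frac{\Pi_j}{\xi}\Big). \tag{2.7}$$

**Proof.** Subtracting the first rank-one term in (2.2) multiplies $\det(B+\mu I)$ by $1-\xi$ and leaves a matrix that is at least $\mu I$. The second rank-one term has norm at most $(M/m)^2q$. This gives the first inequality.

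Next let $\tilde u=u+b$ be any vector orthogonal to $s$. By (2.3), $\tilde u^TH_+\tilde u=\tilde u^TH\tilde u$. Thus, for every $z$,

$$\frac{(z-x_+)^TB_+(z-x_+)}{2\mu}\ge-\tilde u^T(z-x)-\frac\mu2\tilde u^TH\tilde u .$$

Uniform convexity gives

$$f(z)\ge f(x+v)+u^T(z-x-v)+\frac m2\|z-x-v\|^2 .$$

Add these inequalities, minimize over $z$, and use $v=-\mu Hu$. The result is

$$f_+-D_+\ge f-D-\frac{\|b\|^2}{2m}-\frac\mu2b^THb\ge f-D-\frac{b^T(I+\mu H)b}{2m}.$$

The only constraint on $b$ is $b^THg=g^Tv/\mu$. Since $g^TH(I+\mu H)^{-1}Hg=(1-\xi)g^THg/\mu$, the least value of $b^T(I+\mu H)b$ is

$$\frac{(g^Tv)^2}{\mu(1-\xi)g^THg}\le\frac{\xi Q}{m^2(1-\xi)}\le C\xi D .$$

By (2.1) and (2.5), $f-f_+\ge cqD/(\mu\xi)$. Therefore $D_+/D\le1+C\xi-cq/(\mu\xi)$, which proves (2.6).

Finally, the envelope formula gives $2\mu D'=\sum_i\lambda_i(e_i^Tv)^2/\mu$. The terms with $i\le j$ contribute at most $v^TAv\,\lambda_j/(\lambda_j+\mu)$. The others contribute

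$$\sum_{i>j}\frac{\mu(e_i^Tu)^2}{\lambda_i}\le2\mu\Pi_j\,g^THg+\frac{2\mu\|u-g\|^2}{\lambda_{j+1}}\le\frac{2\Pi_jQ}{\xi}+\frac{2\mu M^2\|v\|^2}{\lambda_{j+1}} .$$

Now (2.7) follows from (2.5). □

Fix $\beta\in(0,\frac14]$ such that $\beta C\le\frac12$, where $C$ is the constant of Lemma 2.1. Then fix $\xi_0>0$ such that

$$C\xi_0\le\beta c,\qquad 8\xi_0(1+M^2/m^2)<1, \tag{2.8}$$

and let $\eta=\xi_0/4$. We use the $n$ potentials

$$\Psi_j=\min_{\mu>0}\big\{\log\det(B+\mu I)+\beta\log D(\mu)-(j-\eta)\log\mu\big\},\qquad 1\le j\le n. \tag{2.9}$$

The next proof shows that the vector $(\Psi_n,\dots,\Psi_1)$ decreases lexicographically.

**Theorem 2.1.** *Let Assumptions 2.1 hold and let $g_K\ne0$. Suppose that the eigenvalues of $\bar B_1,\dots,\bar B_K$ lie in $[e^{-\Lambda},e^\Lambda]$, where $\Lambda\ge1$, and put $T_K=\log[(f_1-f_*)/(f_K-f_*)]$. Then*

$$K\le C(T_K+\Lambda)\Lambda^{n-1}.$$

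*With exact line searches, $K\le C(T_K+\Lambda)\Lambda^{n-2}$.*

**Proof.** By (2.5), the expression in braces in (2.9) equals

$$\beta\log(f-f_*)+\big[(n-\beta)\log(1+\mu)-(j-\eta-\beta)\log\mu\big]+O(\Lambda),$$

uniformly in $\mu$. Since $0<j-\eta-\beta<n-\beta$, the bracket is nonnegative and tends to infinity as $\mu\to0$ or $\mu\to\infty$. It is $O(1)$ at $\mu=1$. Hence the minimum is attained, at $\mu_j$ say, and

$$\Psi_j=\beta\log(f-f_*)+O(\Lambda). \tag{2.10}$$

At $\mu=\mu_j$ the derivative vanishes, so that

$$\sum_{i\le j}\frac{\lambda_i}{\lambda_i+\mu}=\eta+\beta\frac{\mu D'}{D}+\sum_{i>j}\frac{\mu}{\lambda_i+\mu}. \tag{2.11}$$

The right side is at least $\eta$, which gives

$$\mu_j\le n\lambda_j/\eta. \tag{2.12}$$

Inserting (2.7) in (2.11) and using $\beta C\le\frac12$, we get

$$\frac{\lambda_j}{\lambda_j+\mu_j}\le2\eta+(2n+1)\frac{\mu_j}{\lambda_{j+1}}+\frac{\Pi_j}{\xi(\mu_j)}.$$

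Since $\xi(\mu)\le\lambda_j/(\lambda_j+\mu)+\Pi_j$, it follows that

$$\xi(\mu_j)\le\frac{\xi_0}2+(2n+1)\frac{\mu_j}{\lambda_{j+1}}+\frac{2\Pi_j}{\xi(\mu_j)}. \tag{2.13}$$

In particular $\xi(\mu_n)\le\xi_0$. Define the *type* of an iteration to be the least $j$ such that $\xi(\mu_i)\le\xi_0$ for all $i\ge j$. For an iteration of type $j$, (2.6) and (2.8) give

$$\Psi_i^+\le\Psi_i-\tfrac12\xi(\mu_i)\qquad(i\ge j). \tag{2.14}$$

We claim that such an iteration has $\xi(\mu_j)\ge c$. By (2.4) and (2.12) it is enough to show that $\xi(\lambda_j)\ge c$. For $j=1$ we have $\xi(\lambda_1)\ge\frac12$. For $j>1$ we have $\xi(\mu_{j-1})>\xi_0$, so (2.13) forces $\mu_{j-1}\ge c\lambda_j$ or $\Pi_{j-1}\ge c$. In the first case we apply (2.4), and in the second we use $\xi(\lambda_j)\ge\frac12\Pi_{j-1}$. This proves the claim.

Let $N_j$ be the number of iterations $k<K$ of type $j$. The potential $\Psi_j$ falls by at least $c$ at each of them. It does not rise at an iteration of lower type, and by (2.10) it rises by at most $C\Lambda$ at one of higher type. Using (2.10) at $k=1$ and $k=K$, we obtain

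$$N_j\le C\Big(T_K+\Lambda+\Lambda\sum_{i>j}N_i\Big).$$

Downward induction gives $N_j\le C(T_K+\Lambda)\Lambda^{n-j}$, and the first bound follows.

For the second bound it suffices to show that, with exact line searches, two consecutive iterations cannot both have type 1. By (2.11), $\sum_i\mu_1/(\lambda_i+\mu_1)<1$, and so $\mu_1<\lambda_2$. An iteration of type 1 therefore has $\xi(\lambda_2)\le\xi_0$, which implies

$$\Pi_1\le2\xi_0,\qquad\lambda_1\le2\xi_0\lambda_2 .$$

Suppose that this holds at two consecutive iterations. The exact line search gives $s^TB_+s_+=0$. Bessel's inequality in the inner product defined by $B_+$ then yields $\lambda_1^+(s^Te_1^+)^2/s^TB_+s\le\Pi_1^+\le2\xi_0$. Consequently

$$\frac1{2\lambda_1}\le\frac{\pi_1}{\lambda_1}\le\frac{s^Ts}{s^TBs}=\frac{s^Ts}{s^TB_+s}\le\frac{2\xi_0}{\lambda_1^+}+\frac1{\lambda_2^+}\le\frac{4\xi_0}{\lambda_1^+}.$$

But (2.3) gives $1/\lambda_1^+\le(1+M^2/m^2)/\lambda_1$, and this contradicts (2.8). □

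## 3. Rates of convergence

We now estimate $\Lambda$ for $f\in\mathcal F_p$. Constants may from here on depend on $f$, $x_1$ and $B_1$, and we assume that the iteration does not terminate. When $p>0$ we use the invariance of the method under linear changes of variables to take $G(x_*)=I$.

Let $\tau_k=\operatorname{tr}\bar B_k$, and let $\psi_k$ be the angle between $s_k$ and $y_k$. Since $\det\bar B_k=1$, the eigenvalues of $\bar B_k$ lie in $[\tau_k^{1-n},\tau_k]$. Taking traces in (2.2) gives the relation of Nocedal and Yuan in the form

$$\tau_{k+1}=\tau_k+q_k(\tan^2\psi_k-\tan^2\theta_k). \tag{3.1}$$

Because $q_k/\cos^2\theta_k=\|\bar B_ks_k\|^2/s_k^T\bar B_ks_k\le\tau_k$, we have

$$\tau_{k+1}\le\tau_k(1+\cos^2\theta_k\tan^2\psi_k). \tag{3.2}$$

By (2.1) there is $c_0\in(0,1]$ such that

$$f_{k+1}-f_*\le(1-c_0\cos^2\theta_k)(f_k-f_*). \tag{3.3}$$

Put $\sigma_k=1+c_0\sum_{i<k}\cos^2\theta_i$. Then $\sigma_k\le1+T_k$, and the segment from $x_k$ to $x_{k+1}$ lies within distance $Ce^{-\sigma_k/2}$ of $x_*$.

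We always have $\cos\psi_k\ge m/M$ and $\sin\psi_k\le\|y_k-s_k\|/\|s_k\|$. Using (1.4) when $p>0$, we find a bounded nonincreasing function $\chi$ on $[0,\infty)$ such that

$$\tan^2\psi_k\le\chi(\sigma_k),\qquad\chi(\sigma)=O(\sigma^{-2p}).$$

The increments of $\sigma_k$ are at most one, so (3.2) gives

$$\log\tau_k\le\log\tau_1+\frac1{c_0}\sum_{i<k}\chi(\sigma_i)(\sigma_{i+1}-\sigma_i)\le C+C\int_0^{\sigma_k}\chi(\sigma)\,d\sigma. \tag{3.4}$$

If $f_K-f_*>\varepsilon$, then $T_K\le T+C$. In Theorem 2.1 we may therefore take $\Lambda=O(T^{1-2p})$ when $p<\frac12$, and $\Lambda=O(\log T)$ when $p=\frac12$. We have proved the following result.

**Theorem 3.1.** *Let $f\in\mathcal F_p$. For every $x_1$ and every positive definite $B_1$, the method (1.1)–(1.3) satisfies*

$$N(\varepsilon)=\begin{cases}O\big(T^{1+(n-1)(1-2p)}\big),&0\le p<\frac12,\\ O\big(T(\log T)^{n-1}\big),&p=\frac12.\end{cases} \tag{3.5}$$

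*With exact line searches, $n-1$ may be replaced by $n-2$.* □

With slightly more smoothness, (3.4) shows that $\tau_k^n$ grows at most linearly. This is the fact on which the linear convergence proof of Nocedal and Yuan rests, and we finish as they do.

**Theorem 3.2.** *Let $f\in\mathcal F_{1/2}$, and suppose that*
$$\|G(x)-G(x_*)\|=o\big(\,|\log\|x-x_*\|\,|^{-1/2}\big).$$
*Then, with Wolfe steps or exact line searches, the method converges R-linearly from every $x_1$ and every positive definite $B_1$.*

**Proof.** We can take $\chi(\sigma)=o(1/\sigma)$. Then (3.4) gives $\tau_k^n\le C\sigma_k$, so $\tau_k^n\chi(\sigma_k)$ is bounded. By (3.2),

$$\tau_{k+1}^n\le\tau_k^n+C\qquad\text{for all }k.$$

Theorem 3.1 shows that $x_k\to x_*$, and hence $\tan^2\psi_k\le1$ for large $k$. If also $\tan^2\theta_k\ge2$, then (3.1) gives $\tau_{k+1}\le\tau_k-\tau_k^{1-n}$, and so

$$\tau_{k+1}^n\le\tau_{k+1}\tau_k^{n-1}\le\tau_k^n-1 .$$

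Since $\tau_k^n$ stays positive, at least $ck-C$ of the first $k$ iterations have $\cos^2\theta_i>\frac13$. The result follows from (3.3). □

Nocedal and Yuan impose uniform convexity only on the initial level set, and show that $x_k\to x_*$ in that setting. A twice continuously differentiable function with $G(x_*)$ positive definite agrees near $x_*$ with a member of $\mathcal F_0$, obtained by cutting off its Taylor remainder. Theorems 3.1 and 3.2 therefore hold under their form of the convexity assumption too.

## 4. Can linear convergence fail?

It can, and the bounds (3.5) are attained.

**Theorem 4.1.** *Let $\nu\in(0,1)$ and the parameters in (1.3) be given. In each of the following cases there are a function $f\in\mathcal F_p$ and a run of (1.1)–(1.2) with $B_1=I$ for which the stated bound holds for all small $\varepsilon$. The function is infinitely differentiable except possibly at $x_*=0$, and $\|G(x)-I\|\le\nu$ for all $x\ne0$.*

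(a) *Let $n\ge2$ and $0\le p\le\frac12$. All steps satisfy the strong Wolfe conditions, and*
$$N(\varepsilon)\ge\begin{cases}c\,T^{1+(n-1)(1-2p)},&p<\frac12,\\ c\,T(\log T)^{n-1},&p=\frac12.\end{cases}$$

(b) *Let $n\ge3$ and $0\le p<\frac12$. All line searches are exact, $|\log\alpha_k|\to\infty$, and*
$$N(\varepsilon)\ge c\,T^{1+(n-2)(1-2p)}/(\log T)^{2n-3}.$$

The idea is as follows. Turning $y_k$ away from $s_k$ by a small angle $w$ can separate two eigenvalues of $\bar B_k$ by a factor $1+O(w^2)$. Once the eigenvalues are far apart, the method can spend many iterations minimizing $f$ close to a hyperplane while the gradient normal to it hardly changes. The same delay can be produced inside the hyperplane, and the delays multiply.

In this section we construct the vectors $s_k$ and $g_k$. The function is constructed, and the proof completed, in Section 5.

### 4.1. A single move

A *state* is a pair $(H,g)$ with $H$ positive definite and $g\ne0$. Let $W$ be the smallest $H$-invariant subspace containing $g$, and put

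$$u=-\frac{Hg}{\|Hg\|},\qquad\gamma=-g^Tu,\qquad h=\frac{\|Hg\|^2}{g^THg}=\frac1q,\qquad P=I-uu^T .$$

Let $0\le\rho\le\frac12$ and $0\le w\le1$. Let $e$ be a unit eigenvector of $H$ orthogonal to $W$, with eigenvalue $h_e$. The *move* $(\rho,w,e)$ is

$$s=(1-\rho)\gamma u,\qquad y=(1-\rho)\gamma(u+we),\qquad g_+=g+y, \tag{4.1}$$

with $H_+$ given by (2.3). If $w=0$, the vector $e$ is not needed and all terms involving it are omitted. A move with $\rho=w=0$ is called *closing*.

Every move satisfies

$$g_+^Ts=\rho\,g^Ts,\qquad y^Ts=\|s\|^2=-(1-\rho)g^Ts,\qquad\|y-s\|=w\|s\|, \tag{4.2}$$

$$g_+=Pg+\gamma\big(-\rho u+(1-\rho)we\big). \tag{4.3}$$

The matrix $I-sy^T/y^Ts$ acts as $P$ on $W$, sends $e$ to $e-wu$, and fixes the vectors orthogonal to $W$ and $e$. Hence $H_+$ is an orthogonal direct sum of three blocks. On the span of $u$ and $e$ it is

$$h_e(e-wu)(e-wu)^T+h\,uu^T. \tag{4.4}$$

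On $W\cap u^\perp$ it is $PHP$, and on the remaining subspace it is $H$.

When $H$ has distinct eigenvalues $h_1>\dots>h_n$, with unit eigenvectors $e_i$, we put $\gamma_i=|e_i^Tg|$. An index $i$ is *active* if $\gamma_i>0$. The least active index is the *level* of the state, and of the move made from it.

**Lemma 4.1.** *Consider a state of level $j$ with $h_{i+1}\le\zeta^3h_i$ and $\gamma_i\le\gamma_j/\zeta$ for all $i$, where $\zeta>0$ is small enough in terms of $n$. Make a move with $w=0$, or one with*
$$e=e_b,\quad b<j,\quad w\ge\zeta,\quad\text{and either }\rho=0\text{ or }\rho\ge2w^2.$$
*Write $X\simeq Y$ for $X=Y(1+O(\zeta))$, with a constant depending only on $n$. Then $\gamma\simeq\gamma_j$, $h\simeq h_j$, and*

$$h_j^+\simeq\frac{h_j}{1+w^2},\qquad\gamma_j^+\simeq\frac{|\rho-(1-\rho)w^2|}{\sqrt{1+w^2}}\,\gamma_j. \tag{4.5}$$

*If $w>0$, then*

$$h_b^+\simeq(1+w^2)h_b,\qquad\gamma_b^+\simeq\frac{w}{\sqrt{1+w^2}}\,\gamma_j. \tag{4.6}$$

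*For all other indices, $h_i^+\simeq h_i$ and $\gamma_i^+\simeq\gamma_i$. In particular, a component is exactly zero whenever its right side is zero.*

**Proof.** Let $S=h_j\gamma_j^2$. For $i>j$ we have $h_i\gamma_i^2\le\zeta S$. Thus $g^THg\simeq S$ and $\|Hg\|^2\simeq h_jS$, which gives $\gamma\simeq\gamma_j$ and $h\simeq h_j$.

We treat the block $PHP$ through its secular function (see Golub, 1973),

$$F(z)=\sum_i\frac{h_i^2\gamma_i^2}{h_i-z}.$$

Fix an active index $l>j$. For $h_l<z\le2h_l$, the $j$th term is $\simeq S$, and the terms with $i\ne j,l$ are $O(\zeta S)$. Therefore

$$F(z)=S(1+O(\zeta))-\frac{h_l^2\gamma_l^2}{z-h_l}.$$

This is negative near $h_l$ and positive at $2h_l$. So $F$ has a zero $z_l$ with $z_l-h_l\simeq h_l^2\gamma_l^2/S\le\zeta h_l$.

The vector $v=(H-z_lI)^{-1}Hg$ lies in $W$, is orthogonal to $u$ because $F(z_l)=0$, and satisfies $PHPv=z_lv$. The identity $F(z_l)=g^THg+z_l\,g^Tv$ gives $|g^Tv|\simeq S/h_l$. In the sum

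$$\|v\|^2=\sum_i\frac{h_i^2\gamma_i^2}{(h_i-z_l)^2},$$

the $l$th term is $\simeq S^2/(h_l\gamma_l)^2\ge S/(\zeta h_l)$, while every other term is at most $4S/h_l$. Hence $\|v\|\simeq S/(h_l\gamma_l)$, and by (4.3),

$$\frac{|g_+^Tv|}{\|v\|}=\frac{|g^Tv|}{\|v\|}\simeq\gamma_l.$$

There is one such eigenvector for each active $l>j$, so together they span $W\cap u^\perp$.

If $w=0$, then $u$ is an eigenvector of $H_+$ with eigenvalue $h$, and (4.5) follows from (4.3). If $w>0$, put

$$e'=\frac{e-wu}{\sqrt{1+w^2}},\qquad u'=\frac{u+we}{\sqrt{1+w^2}}.$$

The block (4.4) differs from $h_b(1+w^2)e'e'^T$ by $O(\zeta^3h_b)$, and its determinant is $h_bh$. This gives its eigenvalues as stated, and shows that its unit eigenvectors are $e'+O(\zeta^3)$ and $u'+O(\zeta^3)$. By (4.3),

$$g_+^Te'=\frac{w\gamma}{\sqrt{1+w^2}},\qquad g_+^Tu'=\frac{((1-\rho)w^2-\rho)\gamma}{\sqrt{1+w^2}}.$$

Both have modulus at least $\frac12\zeta^2\gamma$, so errors of size $O(\zeta^3\gamma)$ are relative errors $O(\zeta)$.

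The third block is unchanged, and $g_+$ has no component in it. Finally, the gaps are large enough to preserve the order of the eigenvalues. □

### 4.2. The sequence of moves

We treat cases (a) and (b) of Theorem 4.1 together. In case (a), $\rho\le\delta_2$ is a small positive constant. In case (b), $\rho=0$. Every move will have $w\le\bar w$, where $\bar w$ is a small constant chosen after $\rho$. In case (a) we require $2\bar w^2\le\rho$.

For integers $t\ge2$, let $r_t=\rho/4$ in case (a) and $r_t=\frac12t^{-4n}$ in case (b). Define

$$\ell_t=\log\frac1{r_t},\qquad a_t=a\,(t\ell_t)^{-2p},\qquad\Lambda_t=\frac12\sum_{i=2}^{t-1}a_i,$$

$$\zeta_t=e^{-\Lambda_t/4},\qquad R_t=\Big\lfloor\frac{\Lambda_t}{8n\ell_t}\Big\rfloor .$$

We write $X\asymp Y$ if $X/Y$ lies between positive constants.

If $p<\frac12$, take $a=\bar w^2/(2n)$. Then $\Lambda_t\asymp ta_t$, which grows at least like a positive power of $t$. If $p=\frac12$, then $\ell_t$ is a constant $\ell$ and $\Lambda_t\sim(a/2\ell)\log t$, and we take $a>112n^2\ell$. In either case, for all large $t$,

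$$\zeta_t\le t^{-14n^2},\qquad 1\le R_t\le t,\qquad c/t\le a_t\le\bar w^2/(2n). \tag{4.7}$$

The moves are arranged in cycles $t=t_0,t_0+1,\dots$, where $t_0$ is large and is chosen last. Within cycle $t$ put $\omega_j=t^{j-2n}$ for $2\le j\le n$. Eigenvectors always refer to the current matrix. We define *phases* recursively.

- A phase of order 1 consists of $R_t$ moves with parameters $\rho$ and $w=0$, followed by a closing move. In case (b) it consists of the closing move alone.
- A phase of order $j$, for $2\le j\le n-1$, consists of $R_t$ rounds followed by a closing move. Each round is the move $(\rho,\omega_j,e_{j-1})$ followed by a phase of order $j-1$.

Cycle $t$ has two parts.

1. For $b=1,\dots,n-1$, make the move $(\rho,w,e_b)$ with $\log(1+w^2)=(n-b)a_t$, and then a closing move.
2. Make the move $(\rho,\omega_n,e_{n-1})$, and then a phase of order $n-1$.

The first part widens the gaps between the eigenvalues, and the second uses them to waste iterations. As long as Lemma 4.1 applies, a phase of order $j$ begins with active set $\{j,\dots,n\}$ and ends with $\{j+1,\dots,n\}$. A cycle that begins with active set $\{n\}$ therefore ends with the same set.

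The number of moves in cycle $t$ is $\asymp R_t^{n-1}$ in case (a) and $\asymp R_t^{n-2}$ in case (b). Every nonzero $w$ in the cycle satisfies

$$t^{-2n}\le w\le\sqrt{2na_t}\le\bar w. \tag{4.8}$$

**Lemma 4.2.** *Let $t$ be large. Suppose that cycle $t$ begins at level $n$, with $\|g\|=\Gamma_t$ and $\log(h_i/h_{i+1})\ge\Lambda_t$ for all $i<n$. Then Lemma 4.1 applies to every move of the cycle with $\zeta=\zeta_t$, and every active $\gamma_i$ stays in $[2\zeta_t\Gamma_t,\,2\Gamma_t]$. The cycle ends at level $n$, with*

$$\log(h_i/h_{i+1})\ge\Lambda_{t+1}\quad(i<n),\qquad\tfrac12r_t^n\Gamma_t\le\Gamma_{t+1}\le\tfrac12\Gamma_t. \tag{4.9}$$

**Proof.** Define *nominal* values of $h_i$ and $\gamma_i$ by starting from the true values at the beginning of the cycle and applying the formulae of Lemma 4.1 with $=$ in place of $\simeq$.

The first part of the cycle multiplies the nominal $h_b$ by $e^{(n-b)a_t}$ for $b=1,\dots,n-1$ in turn, and reduces $h_n$. During this part no nominal gap $\log(h_i/h_{i+1})$ falls below its initial value, and at its end each has gained at least $a_t$. The second part has $O(t^{n-1})$ moves, all with $w^2\le t^{-2n}$. It changes each nominal gap by $O(t^{-n-1})=o(a_t)$.

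Each nonzero nominal $\gamma_i$ is $\Gamma_t$ times a product of factors, none greater than one. At most $n+nR_t$ of them come from (4.5), and each of these is at least $r_t$. At most $n$ come from (4.6), and each of these is at least $\frac12t^{-2n}$. Since $r_t^{nR_t}\ge\zeta_t^{1/2}$, it follows from (4.7) that the product is at least

$$c\,t^{-6n^2}\zeta_t^{1/2}\ge4\zeta_t.$$

We now use induction on the moves. If Lemma 4.1 has applied so far, the true values equal the nominal ones up to factors $1+O(t^{n-1}\zeta_t)=1+o(a_t)$. The true gaps are then at least $\Lambda_t-1\ge\frac34\Lambda_t$, and the active components lie in $[2\zeta_t\Gamma_t,2\Gamma_t]$. Together with (4.8), this shows that the lemma applies to the next move.

At the end of the cycle every gap is at least $\Lambda_t+a_t-o(a_t)\ge\Lambda_{t+1}$. The nominal $\gamma_n$ has been multiplied by $n$ factors, each between $r_t$ and $\max\{\rho,\bar w^2\}$. This gives (4.9). □

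It remains to get from $H=I$ to the beginning of cycle $t_0$. Suppose that $g$ is an eigenvector of $H$ with eigenvalue $h$. Make a move $(0,w,e)$ with $w>0$, and then a closing move.

By (4.3) and (4.4), the first move gives $g_+=\gamma we$ and $H_+g_+=\gamma wh_e(e-wu)$. The closing move makes $e-wu$ an eigenvector with eigenvalue exactly $(1+w^2)h_e$. Since the determinant is preserved, the new gradient is an eigenvector with eigenvalue $h/(1+w^2)$. The other eigenvalues are unchanged. The two steps and the new gradient have norms

$$\gamma,\qquad\frac{\gamma w}{\sqrt{1+w^2}},\qquad\frac{\gamma w^2}{\sqrt{1+w^2}}. \tag{4.10}$$

Start from $H=I$ and any $g_1\ne0$. Finitely many such pairs, with suitable $w\le\bar w$, produce $h_b=e^{(n-b)\Lambda_{t_0}}$ for $b<n$, with $h_n<1$ and $g$ parallel to $e_n$. We assign levels $n$ and $n-1$ to the two moves of each preliminary pair. Lemma 4.2 now defines an infinite sequence of moves, along which $g_k\to0$.

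## 5. Construction of the objective function

To fit a function to these data, we must know that the path does not return close to itself.

**Lemma 5.1.** *Let $\rho$ be small enough, then $\bar w$ small enough, and then $t_0$ large enough. Then $\sum_k\|s_k\|<\infty$, and every finite set of consecutive steps contains one step that is at least ten times as long as all the others together.*

**Proof.** A move of level $j$ with $w>0$ is followed by a *block* of moves of lower level, and then by another move of level $j$. The block is either a single closing move or a phase of order $j-1$.

Let $L$ be the length of the move, $L^\circ$ that of the first move of its block, and $L'$ that of the next move of level $j$. By (4.5), (4.6), (4.10) and the comparison with nominal values in Lemma 4.2,

$$L^\circ\asymp wL,\qquad L'\asymp\begin{cases}\rho L&\text{if the move has }\rho>0,\\ w^2L&\text{if it has }\rho=0,\end{cases} \tag{5.1}$$

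with absolute constants. Likewise $L'\asymp\rho L$ for the non-closing moves of level 1.

We claim that the moves of a phase after its first have total length $O(\rho+w)$ times the length of the first, where $w$ is the parameter of that first move. This follows by induction on the order. The lengths at the top level of the phase decrease geometrically with ratio $O(\rho+w^2)$, and by the induction hypothesis each block has total length at most $2L^\circ=O(wL)$.

The same summation applies from any move of length $L$. The moves that follow it, up to but excluding the next move of higher level, have total length $O(\rho+\bar w)L$. At level $n$ this includes all later moves, so $\sum_k\|s_k\|<\infty$.

Now take a finite set of consecutive steps. Let $s$ be its first step of highest level, and put $L'=\|s\|$. The steps after $s$ have total length $O(\rho+\bar w)L'$. The steps before $s$, if there are any, lie in the block of the preceding move of the same level. Let that move have length $L$ and parameter $w$.

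If that move has $\rho>0$, its whole block has length $O(wL)=O(\bar w/\rho)L'$, and $s$ is the required step.

If it has $\rho=0$, the first step of the block has length $\asymp L'/w$. The rest of the block is nonempty only in case (b), with $w=\omega_j$ and $j\ge3$. Its length is then

$$O(\omega_{j-1}\omega_jL)=O(L'/t).$$

So the first step of the block is the required step if it belongs to the set, and $s$ is the required step otherwise. □

**Proof of Theorem 4.1.** We may assume that $\nu\le1-2\delta_1$. Put $x_k=-\sum_{i\ge k}s_i$ and $z_k=g_k-x_k$, and let $w_k$ be the parameter $w$ of the $k$th move. Let $k^-$ be the largest $i<k$ with $\|s_i\|>\|s_k\|$, or zero if there is no such $i$. Define

$$b_k=z_{k+1}-z_{k^-+1}=\sum_{k^-<i\le k}(y_i-s_i).$$

By (4.2) and Lemma 5.1,

$$\|b_k\|\le2\|s_k\|\max_{k^-<i\le k}w_i. \tag{5.2}$$

Fix an infinitely differentiable function $\Phi$ that equals one for $\|x\|\le\frac13$ and zero for $\|x\|\ge\frac12$. Set

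$$f(x)=\tfrac12\|x\|^2+z_1^Tx+\sum_{k\ge1}U_k(x),\qquad U_k(x)=\Phi\Big(\frac{x-x_{k+1}}{\|s_k\|}\Big)\,b_k^T(x-x_{k+1}). \tag{5.3}$$

Corrections of this form, with disjoint supports, are used by Liu et al. (2026). Here the supports may be nested.

Since $\sum\|b_k\|<\infty$, the series and its gradient converge uniformly. The sum is locally finite away from the origin. Thus $f$ is continuously differentiable everywhere, and infinitely differentiable for $x\ne0$.

*The gradients.* Consider an index $k$ and an iterate $x_l$. If $k<l$ and $s_k$ is the longest of $s_k,\dots,s_{l-1}$, then Lemma 5.1 gives

$$\|x_l-x_{k+1}\|\le0.1\|s_k\|,$$

and so $\nabla U_k(x_l)=b_k$. In every other case, one of the steps joining $x_l$ and $x_{k+1}$ is at least as long as $s_k$. Lemma 5.1 then gives

$$\|x_l-x_{k+1}\|\ge0.9\|s_k\|,$$

and so $\nabla U_k(x_l)=0$.

The indices $k$ of the first kind are $l-1$, $(l-1)^-$, $((l-1)^-)^-$, and so on. Their vectors $b_k$ telescope to $z_l-z_1$. Hence $\nabla f(x_l)=g_l$ for every $l$, and by continuity $\nabla f(0)=0$.

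*The Hessian.* The matrix $\nabla^2U_k$ has norm at most $C\|b_k\|/\|s_k\|$, where $C$ depends only on $\Phi$. It vanishes outside the shell

$$A_k=\{x:\ \tfrac13\|s_k\|\le\|x-x_{k+1}\|\le\tfrac12\|s_k\|\}.$$

By the two distance estimates above, every point of $A_k$ is at least $\frac15\|s_k\|$ from every iterate, and hence from the origin.

The shells are disjoint. Indeed, suppose that $A_k$ and $A_l$ meet, with $k<l$. The preceding observation shows that $\|s_k\|$ and $\|s_l\|$ differ by a factor of at most $\frac52$. The dominant step among $s_k,\dots,s_l$ therefore lies strictly between them. This gives $\|x_{l+1}-x_{k+1}\|\ge9(\|s_k\|+\|s_l\|)$, which is impossible if the shells meet.

It follows from (5.2) that $\|G(x)-I\|\le2C\bar w\le\nu$ for $x\ne0$, provided $\bar w$ is small. Hence $f\in\mathcal F_0$ with $m=1-\nu$ and $M=1+\nu$, and $x_*=0$.

To verify (1.4), note first that (4.9) gives

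$$\Gamma_t\ge\exp(-Ct\ell_t). \tag{5.4}$$

Let $x\in A_k$, where move $k$ belongs to cycle $t>t_0$. The first step of a cycle is longer than all later steps, so $k^-$ belongs to cycle $t$ or $t-1$. By (5.2) and (4.8),

$$\|G(x)-I\|\le C(t\ell_t)^{-p}.$$

On the other hand, $\|x\|\ge\frac15\|s_k\|\ge c\,\zeta_t\Gamma_t$. Since $\Lambda_t=O(t)$, (5.4) gives $\log(1/\|x\|)\le Ct\ell_t$. Outside the shells $G=I$, and the finitely many shells not yet considered are bounded away from the origin. Therefore

$$\|G(x)-I\|=O\big(\,|\log\|x\|\,|^{-p}\big)\qquad(x\to0).$$

For $p>0$ this also shows that $f$ is twice continuously differentiable at the origin, with $G(0)=I$. Thus $f\in\mathcal F_p$.

*The line search.* Each $s_k$ is a positive multiple of $-H_kg_k$, and the matrices obey (2.3) with $H_1=I$. So the sequence is a run of (1.1)–(1.2) on $f$ with $B_1=I$. By (4.2),

$$f_{k+1}-f_k\le g_k^Ts_k+\tfrac12(1+\nu)\|s_k\|^2\le\tfrac12(1-\nu)g_k^Ts_k\le\delta_1g_k^Ts_k,$$

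and $|g_{k+1}^Ts_k|\le\rho|g_k^Ts_k|$. The strong Wolfe conditions hold, and in case (b) every line search is exact.

*The number of iterations.* At the beginning of cycle $t$, (5.4) gives

$$f-f_*\ge\tfrac14\Gamma_t^2\ge\exp(-C't\ell_t).$$

Given a small $\varepsilon$, take the largest $t$ with $C't\ell_t<T$. Then $t\ell_t\asymp T$, and every iterate before cycle $t$ is counted by $N(\varepsilon)$. Since $R_i\asymp R_t$ for $t/2\le i\le t$, we obtain

$$N(\varepsilon)\ge c\,tR_t^{n-1}\ \text{ in case (a)},\qquad N(\varepsilon)\ge c\,tR_t^{n-2}\ \text{ in case (b)}.$$

In case (a) we have $t\asymp T$, with $R_t\asymp T^{1-2p}$ for $p<\frac12$ and $R_t\asymp\log T$ for $p=\frac12$. In case (b) we have $t\asymp T/\log T$ and $R_t\asymp T^{1-2p}/(\log T)^2$. These give the stated bounds.

*The steplengths.* The secant equation and (4.2) give $s_{k-1}^TB_ks_{k-1}=\|s_{k-1}\|^2$, whereas $s_{k-1}^T\bar B_ks_{k-1}=q_{k-1}\|s_{k-1}\|^2$. Hence $B_k=\bar B_k/q_{k-1}$. If $\rho_k$ is the parameter $\rho$ of the $k$th move, then

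$$\alpha_k=\frac{s_k^TB_ks_k}{-g_k^Ts_k}=(1-\rho_k)\frac{q_k}{q_{k-1}}. \tag{5.5}$$

A move of level $j$ has $q\simeq1/h_j$, and it changes each eigenvalue by a bounded factor. In case (b), consecutive moves always have different levels. Since the gaps between the eigenvalues tend to infinity, $|\log\alpha_k|\to\infty$. □

## 6. Final remarks

Nocedal and Yuan (1993) identified the choice of steplength as the weakness of the self-scaling method, through an example in which the desired steplengths approach $2$ and $\frac12$ in turn. Theorem 4.1(b) shows that, when the Hessian is merely continuous, the directions can be poor as well. An exact line search then fails to give even a linear rate, although the function is as well conditioned as we please. The standard BFGS method converges at least R-linearly on the same functions.

The steplengths in Theorem 4.1(a) are particular admissible choices, and we do not claim that a given line search code would return them. However, the usual rule of accepting $\alpha_k=1$ whenever it satisfies (1.3) does not restore linear convergence for $n\ge3$. Under Assumptions 2.1, any two Wolfe steplengths along a direction differ by a bounded factor. In the example of Theorem 4.1(b), the unit step is therefore rejected at every sufficiently late iteration.

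Two questions about exact line searches remain open. Our bounds for $p<\frac12$ differ by the factor $(\log T)^{2n-3}$, and we have not decided whether linear convergence can fail at $p=\frac12$. The examples are worst-case constructions that rely on exact cancellations, and they say nothing about typical behavior.

## References

M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions," *Computational Optimization and Applications* 9 (1998) 191–203.

N.T. An, "Secant acceleration of DC iterations," arXiv:2612.00895 (2026).

R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

G.H. Golub, "Some modified matrix eigenvalue problems," *SIAM Review* 15 (1973) 318–334.

Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," arXiv:2404.16731 (2024).

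B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708 (2026).

J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* 93 (1965) 273–299.

J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method," *Mathematical Programming* 61 (1993) 19–37.

S.S. Oren and D.G. Luenberger, "Self-scaling variable metric (SSVM) algorithms, part I: Criteria and sufficient conditions for scaling a class of algorithms," *Management Science* 20 (1974) 845–862.

M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in: R.W. Cottle and C.E. Lemke, eds., *Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX* (1976) pp. 53–72.

A. Rodomanov, "Global complexity analysis of BFGS," arXiv:2404.15051 (2024).

Y. Yuan, "On the least Q-order of convergence of variable metric algorithms," *IMA Journal of Numerical Analysis* 4 (1984) 233–239.
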